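# Convergence of Projected Saddle Flows in Non-convex Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lagrangian saddle flows in which the primal and the dual variables are projected and only the violation of the inequality constraints is penalized. We prove that, with constant gains, these flows converge to KKT points of non-convex problems on non-convex domains from every feasible starting point. They continue to do so in feedback with an exponentially stable nonlinear plant, and under sampling and delays. The active constraint gradients are assumed to be linearly independent, but neither strict complementarity nor a second-order condition is needed. Within any bounded range of the augmentation parameter, it suffices that this parameter exceed a fixed multiple of the cost weight plus the plant time constant. The proof rests on an inequality which shows that the Lagrangian itself is dissipated, up to boundary terms. Two examples show that the tuning rule is sharp up to its constant and that the Mangasarian–Fromovitz condition cannot replace linear independence.

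## 1. Introduction

Descent in the primal variables combined with ascent in the multipliers is among the oldest methods of constrained optimization (Kose, 1956; Arrow et al., 1958). For convex problems the resulting saddle flow is monotone, and its limit behavior is well understood (Cherukuri et al., 2016; Goebel, 2017).

In feedback optimization the same flow acts as a controller that drives a plant to an optimal steady state. Input limits are enforced by projection, and output limits by integrators that stop at zero. Two features take this application outside the convex theory. The steady-state map is usually nonlinear, as in AC power flow, and the measurements lag behind the inputs. The survey by Hauswirth et al. (2024) notes that convergence guarantees for saddle flows on non-convex problems are not generally available.

Hauswirth, Ortmann, Bolognani and Dörfler (2020) studied the doubly projected flow with the unilateral augmentation $\frac{\rho}{2}|\max\{0,g(x)\}|^2$. For convex problems with strict complementarity and no primal projection, they showed that this term removes all oscillations. They proposed non-convex domains, and the resulting applications to feedback optimization, as the next step.

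This paper takes that step for the same flow. Give the cost a constant weight $\varepsilon>0$, which does not change the minimizers, and let $\tau$ be the time constant of the plant relative to the controller. For $\rho$ in a bounded range, we show that the rule

$$\varepsilon+\tau\le c\,\rho \tag{1}$$

guarantees convergence to exact KKT points, where $c>0$ depends on the problem. The cost, the constraints and the domain may all be non-convex. For analytic data the trajectory converges to a single point, and for indefinite quadratic programs it does so exponentially. If also $\varepsilon\le c\rho^2$, the asymptotically stable equilibria are exactly the local minimizers that are isolated KKT points.

Without convexity, the distance to a solution is no longer a Lyapunov function. What survives is an observation of Hauswirth et al. (2020): an oscillating multiplier must sometimes increase, and it then triggers the penalty. We turn this observation into an $L^2$ estimate that does not refer to any solution. Several other ingredients are borrowed. Bounding multipliers by a strictly feasible point is classical (see Nedić and Ozdaglar, 2009). Bounding dual ascent by primal descent is the usual strategy for non-convex ADMM (Wang et al., 2019), and Lin et al. (2026) use it in cumulative form. Comparing a signal with its time shifts goes back to Zames and Falb (1968), and the finite-length argument to Łojasiewicz (1984).

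The closest results concern other dynamics or give weaker conclusions. Tang et al. (2022) and Vaquero and Cortés (2026) treat non-convex problems with regularized flows and obtain local tracking bounds. Bianchin et al. (2022) include plant dynamics, for linear plants, convex problems and a regularized Lagrangian. Non-local convergence with a fixed penalty is known for a linearized augmented Lagrangian method with equality constraints (Liu et al., 2026), and for ADMM with linear coupling under a subtransversality condition that permits non-unique multipliers (Lin et al., 2026). Both are offline methods with a two-sided penalty and no dual projection. The feedback schemes of Häberle et al. (2021) and Delimpaltadakis et al. (2026) allow non-convex problems, but solve a quadratic program online instead of integrating constraint violations. To our knowledge, non-local exact convergence of the present flow on general non-convex problems was not known even without a plant.

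Section 2 recalls projected dynamical systems, and Section 3 introduces the flow and the closed loop. Section 4 shows that trajectories remain nearly feasible. The dissipation inequality is proved in Section 5 and the convergence theorems in Section 6. Section 7 gives the two counterexamples, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the 1-norm, and $\|\cdot\|$ for the norm of a signal in $L^2(\mathbb R)$. Vector inequalities and $v^+:=\max\{0,v\}$ are understood componentwise. The columns of $\nabla G(x)$ are the gradients of the components of $G$. Relations that involve time derivatives hold almost everywhere.

### 2.2 Projected Dynamical Systems

Call $\mathcal X=\{x\mid\zeta(x)\le0\}$ *regular* if $\nabla\zeta$ is locally Lipschitz and the gradients of the active components of $\zeta$ are linearly independent at each $x\in\mathcal X$. These gradients generate the normal cone $N_x\mathcal X$. Its polar is the tangent cone $T_x\mathcal X$, and $[v]^x_{\mathcal X}$ denotes the projection of $v$ onto $T_x\mathcal X$. Moreau's decomposition and the closedness of the graph of the normal cone give the following facts.

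**Lemma 1.** *The vector $v-[v]^x_{\mathcal X}$ lies in $N_x\mathcal X$ and is orthogonal to $[v]^x_{\mathcal X}$. The map $v\mapsto[v]^x_{\mathcal X}$ is 1-Lipschitz. The norm $|[v]^x_{\mathcal X}|=\operatorname{dist}(v,N_x\mathcal X)$ is lower semicontinuous in $(x,v)$.*

Solutions of projected systems are absolutely continuous curves in the domain. They are *complete* if they are defined on $[0,\infty)$. Regular sets are prox-regular, so the following result applies (Cornet, 1983; Hauswirth et al., 2021a).

**Theorem 1.** *If $\mathcal X$ is regular and $G$ is locally Lipschitz, then $\dot x=[G(x)]^x_{\mathcal X}$ has a unique maximal solution for each initial condition. It depends continuously on that condition, and it is complete if it is bounded.*

## 3. Problem Formulation

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\mathcal X=\{\zeta\le0\}, \tag{2}$$

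with $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and feasible set $\mathcal S$. The next two assumptions hold throughout Sections 3–6.

**Assumption 1.** The derivatives $\nabla f$ and $\nabla g$ are locally Lipschitz, $\mathcal X$ is compact and regular, and $\mathcal S\neq\emptyset$.

**Assumption 2 (LICQ).** At each $x\in\mathcal S$, the gradients of the active components of $(g,\zeta)$ are linearly independent.

For smooth data, Assumption 2 holds for almost every choice of the constraint levels (Spingarn and Rockafellar, 1979).

On $\mathcal Z:=\mathcal X\times\mathbb R^m_{\ge0}$, with $z=(x,\mu)$, define

$$L(z):=\varepsilon f(x)+\mu^Tg(x)+\tfrac\rho2|g(x)^+|^2,\qquad F:=(-\nabla_xL,\ \nabla_\mu L).$$

The projected saddle flow is

$$\dot z=[F(z)]^z_{\mathcal Z}. \tag{3}$$

This is the flow of Hauswirth et al. (2020) for the cost $\varepsilon f$. Its *residual* is $r(z):=|[F(z)]^z_{\mathcal Z}|$. The set of equilibria $\mathcal E:=\{r=0\}$ consists of the points for which $(x,\mu/\varepsilon)$ is a KKT pair of (2).

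*Remark 1.* In the time $\varepsilon t$ and the multiplier $\mu/\varepsilon$, system (3) is the saddle flow of the unweighted cost with penalty $\rho/\varepsilon$ and dual gain $\varepsilon^{-2}$. Thus (1) requires this penalty to exceed a fixed threshold.

In feedback optimization, $x$ is the input of a plant with state $w$ and steady state $h(x)$. The data of (2) are $f(x)=\varphi(h(x),x)$ and $g(x)=\psi(h(x),x)$. The controller evaluates $\varphi$, $\psi$ and their derivatives at the measured point $(w,x)$. With $H(x):=[\nabla h(x)\ \ I]$, the closed loop is

$$\begin{aligned}
\tau\dot w&=\Phi(w,x),\\
\dot x&=\big[-H(x)\big(\varepsilon\nabla\varphi+\nabla\psi\,(\mu+\rho\psi^+)\big)\big]^x_{\mathcal X},\\
\dot\mu&=[\psi]^\mu_{\mathbb R^m_{\ge0}}.
\end{aligned}\tag{4}$$

Time is measured on the clock of the controller, so slowing the controller down reduces $\tau$.

**Assumption 3 (Stable plant).** The maps $\Phi,\nabla h,\nabla\varphi,\nabla\psi$ are locally Lipschitz, and $\Phi(h(x),x)=0$. There are $a\ge1$ and a $C^1$ function $W(w,x)$ such that, for all $w$ and all $x\in\mathcal X$,

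$$|w-h(x)|^2\le W\le a^2|w-h(x)|^2,\qquad \nabla_wW^T\Phi\le-2W,\qquad|\nabla_xW|\le2a\sqrt W .$$

This is the usual Lyapunov description of uniform exponential stability (Hauswirth et al., 2021b), with the decay rate absorbed into $\tau$.

To treat (3), (4) and their sampled versions together, we study

$$\dot z=[F(z)+d(t)]^z_{\mathcal Z} \tag{5}$$

for a measurable, locally bounded disturbance $d=(d_x,d_\mu)$.

**Definition 1.** The disturbance is a *lag* with time constant $\tau>0$ and gain $M$ if $|d|\le\ell$, where $\ell\ge0$ satisfies

$$\dot\ell=-\ell/\tau+M|\dot z|. \tag{6}$$

In particular, $d=0$ is a lag for every $\tau>0$.

Put $\gamma:=g(x)^+$ and $p:=\mu+\rho\gamma$. By Lemma 1, system (5) reads

$$\begin{aligned}
\dot x&=-\varepsilon\nabla f(x)-\nabla g(x)p-\eta+d_x, &&\eta\in N_x\mathcal X,\quad\eta^T\dot x=0,\\
\dot\mu&=g(x)+\nu+d_\mu, &&\nu\ge0,\quad\nu^T\mu=\nu^T\dot\mu=0 .
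\end{aligned}\tag{7}$$

It follows that

$$\tfrac{d}{dt}L(z)=-|\dot x|^2+|\dot\mu|^2+d_x^T\dot x-d_\mu^T\dot\mu . \tag{8}$$

The definition of the projection also gives

$$|\dot\mu^+|\le|\gamma|+|d|,\qquad r(z)\le|\dot z|+|d|. \tag{9}$$

We fix $M$ and an arbitrary bound $\bar\rho$, and take $\rho\le\bar\rho$ and $\varepsilon\le1$. The letter $C$ denotes constants that may change from line to line. They depend only on $g$, $\zeta$, $\bar\rho$, $M$, and on bounds for $\nabla f$ and its Lipschitz constant on the convex hull of $\mathcal X$. The same holds for the thresholds in our statements. In results about (4), dependence on the plant data is also allowed.

## 4. Stability of the Feasible Set

We first show that trajectories stay near $\mathcal S\times\{0\}$. This does not require augmentation. The proofs of the three numbered results of this section are in the appendix.

**Lemma 2.** *There is $\sigma>0$ such that the following hold.*

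(i) *Each $\eta\in N_x\mathcal X$ equals $\nabla\zeta(x)\lambda$, where $\lambda\ge0$ is supported on the active components and $|\lambda|\le C|\eta|$. Moreover, $\eta^T(x'-x)\le C|\eta||x'-x|^2$ for all $x'\in\mathcal X$.*

(ii) *If $x\in\mathcal X$ and $\operatorname{dist}(x,\mathcal S)\le\sigma$, then the gradients of the components of $(g,\zeta)$ with value at least $-\sigma$ form a matrix $B$ with $|Bv|\ge\sigma|v|$ for all $v$.*

(iii) *For $x\in\mathcal S$ and $0<s\le\sigma$, there is $u\in\mathcal X$ with $|u-x|\le s$ and $g_i(u)\le-\sigma s$ for all $i$.*

(iv) *$\operatorname{dist}(x,\mathcal S)\le C|g(x)^+|$ for all $x\in\mathcal X$.*

Let $R(z):=\operatorname{dist}(z,\mathcal S\times\{0\})$. This distance contracts over time windows of fixed length.

**Lemma 3.** *There are $R_0\in(0,\frac14]$, $\delta>0$ and an integer $k_0\ge1$, independent of $\bar\rho$ and $M$, with the following property. Let $z$ solve (5) on $[0,t]$ with $t\le k_0$, and suppose that*

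$$R(z(0))\le s\le R_0,\qquad\int_0^t(\varepsilon+|d|)\le\delta s .$$

*Then $R(z(t))\le3s$. If $t=k_0$, then $R(z(t))\le s/2$.*

As long as $|\mu|\le1$, a solution with a lag satisfies $|\dot z|\le C+\ell$. If $M\tau\le\frac12$, equation (6) then gives

$$\ell(t)\le\ell(0)e^{-t/(2\tau)}+C\tau. \tag{10}$$

Together with Lemma 3, this confines trajectories to a *tube*

$$\mathcal T_\theta:=\{z\in\mathcal Z\mid R(z)\le\theta,\ \text{and } g_i(x)\ge-\theta\text{ whenever }\mu_i>0\}.$$

**Proposition 1.** *There is $c_0>0$ with the following property. Let $z$ solve (5) with a lag, where $\varepsilon+\tau\le c_0$, $\tau\ell(0)\le c_0$ and $R(z(0))\le R_0$. For a suitable $C$, put*

$$\theta(t):=C\Big(\varepsilon+\tau+2^{-t/k_0}\big(R(z(0))+\ell(0)\big)\Big).$$

*Then, on the interval of existence:*

(i) *$R(z(t))\le\min\{3R_0,\theta(t)\}$ and $\ell(t)\le\theta(t)$, and (10) holds.*

(ii) *$z(t)\in\mathcal T_{\theta(t)}$ for $t\ge1$. If $\mu_i(0)g_i(x(0))=0$ for all $i$, this holds for all $t\ge0$.*

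## 5. Dissipation of the Lagrangian

By (8), primal motion lowers $L$ and dual motion raises it. On a periodic orbit of (3) the two effects cancel. The next proposition, which is the core of the paper, shows that the primal motion dominates inside a thin tube.

**Proposition 2 (Dissipation inequality).** *There is $\kappa>0$ with the following property. Let $\rho>0$ and $\varepsilon\le\theta\le\kappa\rho$. If $z$ solves (5) on $[t_0,t_1]$ with $z(t)\in\mathcal T_\theta$ and $|d(t)|\le\theta$, then*

$$\frac12\int_{t_0}^{t_1}|\dot z|^2\le L(z(t_0))-L(z(t_1))+\frac{C}{\rho^2}\Big(r(z(t_0))^2+r(z(t_1))^2+\int_{t_0}^{t_1}|d|^2\Big). \tag{11}$$

*Proof.* Extend $z$ to $\mathbb R$ by keeping it constant before $t_0$ and after $t_1$, and set $d:=-[F(z)]^z_{\mathcal Z}$ there. By Lemma 1, equations (5) and (7) then hold on all of $\mathbb R$. Since $r\le C\theta$ on $\mathcal T_\theta$, we have at all times

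$$|d|+|p|+|\eta|+|\dot x|\le C\theta. \tag{12}$$

Let $A:=\|\dot z\|$, and let $D^2$ be the expression in large parentheses in (11). Integrating (8) gives

$$L(z(t_0))-L(z(t_1))\ge A^2-2\|\dot\mu\|^2-AD. \tag{13}$$

Suppose first that $D>\kappa\rho A$. The right-hand side of (13) is at least $-A^2-AD$, and $A<D/(\kappa\rho)$. Hence (11) holds with a constant that depends on $\kappa$.

From now on let $D\le\kappa\rho A$, and take $\kappa\bar\rho\le\frac14$. By (13), it suffices to prove

$$\|\dot\mu\|^2\le A^2/8. \tag{14}$$

Let $k\ge1$ be an integer, to be chosen before $\kappa$. In the five steps below, $C$ is independent of $k$ and $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa\to0$ for fixed $k$, uniformly in the parameters, the trajectory and the interval.

Write $\Delta_su(t):=u(t)-u(t-s)$. For $0<s\le k$, the signals $\Delta_sz$ and $\Delta_sd$ vanish outside $[t_0,t_1+s]$, and

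$$\|\Delta_sz\|\le kA,\qquad\|\Delta_sd\|\le2\sqrt k\,D. \tag{15}$$

*Step 1: the violation varies slowly.* Mark values at time $t-s$ with a prime. Taylor's formula and (12) give

$$-(x-x')^T\big(\nabla g(x)p-\nabla g(x')p'\big)\le-(p-p')^T\big(g(x)-g(x')\big)+C\theta|x-x'|^2 .$$

We also have

$$(\gamma-\gamma')^T\big(g(x)-g(x')\big)\ge|\gamma-\gamma'|^2,\qquad(\mu-\mu')^T(\nu-\nu')\le0 .$$

Now use (7) to differentiate $\frac12|z-z'|^2$. The terms with $\varepsilon\nabla f$ and $\eta$ contribute at most $C\theta|x-x'|^2$, by Lemma 2(i) and (12). The terms $(\mu-\mu')^T(g(x)-g(x'))$ cancel. Therefore

$$\tfrac{d}{dt}\tfrac12|\Delta_sz|^2\le-\rho|\Delta_s\gamma|^2+C\theta|\Delta_sx|^2+|\Delta_sz||\Delta_sd| .$$

The left-hand side integrates to zero over $\mathbb R$. By (15),

$$\rho\|\Delta_s\gamma\|^2\le C\theta k^2A^2+2k^{3/2}AD\le C\kappa\rho k^2A^2 .$$

Hence

$$\sup_{0<s\le k}\|\Delta_s\gamma\|\le o(1)A. \tag{16}$$

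*Step 2: the multipliers do not drift.* Write $\eta=\nabla\zeta(x)\lambda$ as in Lemma 2(i), and put $\pi:=(p,\lambda)$ and $B:=[\nabla g(x)\ \ \nabla\zeta(x)]$. Then $|\pi|\le C\theta$ and

$$B\pi=d_x-\dot x-\varepsilon\nabla f(x).$$

By (12) and the definition of the tube, both $\pi(t)$ and $\pi(t-k)$ are supported on constraints whose value at $x(t)$ is at least $-Ck\theta$. For small $\kappa$, Lemma 2(ii) applies to this set of constraints. Since $B(t)\Delta_k\pi=\Delta_k(B\pi)-(\Delta_kB)\pi(t-k)$, we obtain

$$\sigma|\Delta_kp|\le|\Delta_k\dot x|+|\Delta_kd|+C\theta|\Delta_kx| .$$

Here $\|\Delta_k\dot x\|\le2A$, regardless of $k$. Using (15), (16) and $\mu=p-\rho\gamma$, we conclude that

$$\|\Delta_k\mu\|\le(C+o(1))A. \tag{17}$$

*Step 3: the multipliers increase little.* Let $\bar\gamma(t):=\frac1k\int_0^k\gamma(t+s)\,ds$. By (16), $\|\gamma-\bar\gamma\|\le o(1)A$. Fubini's theorem gives

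$$\int\gamma^T\dot\mu=\int(\gamma-\bar\gamma)^T\dot\mu+\frac1k\int\gamma^T\Delta_k\mu .$$

All three integrands vanish outside $J:=[t_0,t_1+k]$. Let $\Gamma$ be the $L^2(J)$ norm of $\gamma$. The $L^2(J)$ norm of $d$ is at most $\sqrt kD\le o(1)A$, and (7) gives $|\gamma|^2\le\gamma^T\dot\mu+|\gamma||d|$. Together with (17), this yields

$$\Gamma^2\le\big(C/k+o(1)\big)A\,\Gamma+o(1)A^2 .$$

Thus $\Gamma\le(C/k+o(1))A$. By (9),

$$\|\dot\mu^+\|\le\big(C/k+o(1)\big)A. \tag{18}$$

*Step 4: the multipliers have little variation.* Define the vector $v$ by $v_i(t):=\int_{t-1}^t|\dot\mu_i|$. Since $|\dot\mu_i|=2\dot\mu_i^+-\dot\mu_i$,

$$\sum_{j=0}^{k-1}v(t-j)=2\int_{t-k}^t\dot\mu^+-\Delta_k\mu(t).$$

By (17) and (18), the right-hand side has $L^2$ norm at most $(C+o(1))A$. The summands on the left are non-negative vectors, so the squared norm of their sum is at least $k\|v\|^2$. Hence

$$\|v\|\le\big(C/\sqrt k+o(1)\big)A. \tag{19}$$

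*Step 5: the variation does not concentrate.* Regard $g$ as the signal $g(x(t))$. For $0\le s\le1$, applying (7) at times $t$ and $t-s$ gives

$$|\dot\mu(t)|^2=\dot\mu(t)^T\Big(\Delta_sg(t)+\Delta_sd_\mu(t)+\dot\mu(t-s)-\nu(t-s)\Big).$$

Integrate over $s\in[0,1]$ and $t\in\mathbb R$, and consider the four terms in turn.

- The first is at most $\sum_i\int|\dot g_i(t)|\,v_i(t+1)\,dt\le CA\|v\|$, because $|\Delta_sg_i(t)|\le\int_{t-1}^t|\dot g_i|$.
- The second is at most $o(1)A^2$, by (15).
- The third equals $\int\dot\mu^T\Delta_1\mu\le A\|v\|$.
- The fourth equals $-\int\nu(t)^T(\mu(t+1)-\mu(t))\,dt$. It is non-positive, because $\nu^T\mu=0$ and $\nu,\mu\ge0$.

With (19), we arrive at

$$\|\dot\mu\|^2\le\big(C/\sqrt k+o(1)\big)A^2 .$$

Choosing first $k$ large and then $\kappa$ small proves (14). ∎

The augmentation supplies dissipation only in Step 1, and only where a constraint is violated. Steps 4 and 5 extend its effect to the phases in which multipliers decrease and the penalty is inactive.

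## 6. Limit Behavior under Non-convexity

Proposition 2 bounds the $L^2$ gain from $d$ to $\dot z$ by $C/\rho$. A lag has gain at most $M\tau$ from $\dot z$ to $d$. A small-gain argument now gives our main result.

**Theorem 2.** *There is $c>0$ with the following property. Let $0<\rho\le\bar\rho$ and $\varepsilon+\tau\le c\rho$. Let $z$ be a complete solution of (5) with a lag, where $R(z(0))\le R_0$ and $\tau\ell(0)\le c$. Then:*

(i) *The trajectory is bounded and $\operatorname{dist}(z(t),\mathcal E)\to0$. Moreover, $f(x(t))$ converges, $\ell(t)\to0$, and $\dot z$ and $r(z)$ are square integrable.*

(ii) *If $f,g,\zeta$ are real analytic, then $z$ has finite length and converges to a single point of $\mathcal E$.*

(iii) *If $f$ is quadratic and $g,\zeta$ are affine, then the convergence is exponential.*

*Proof.* (i) By Proposition 1, $z$ is bounded. For small $c$ we have $\varepsilon\le\kappa\rho$, and there is a time $t_*$ after which $z\in\mathcal T_{\kappa\rho}$ and $\ell\le\kappa\rho$. Equation (6) implies $\tau\frac{d}{dt}\ell^2\le-\ell^2+M^2\tau^2|\dot z|^2$, so that

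$$\int_{t_0}^{t_1}\ell^2\le\tau\ell(t_0)^2+M^2\tau^2\int_{t_0}^{t_1}|\dot z|^2 . \tag{20}$$

Insert this into (11). Since $\tau/\rho\le c$, the last term can be absorbed for small $c$. For $t_*\le t_0<t_1$ we get

$$\frac14\int_{t_0}^{t_1}|\dot z|^2\le L(z(t_0))-L(z(t_1))+\frac C{\rho^2}\big(r(z(t_0))^2+r(z(t_1))^2+\ell(t_0)^2\big).$$

The right-hand side is bounded in $t_1$, so $\dot z\in L^2$. By (20), (9) and (6), we also have $\ell\in L^2$, $r(z)\in L^2$ and $\ell\to0$. By (8), $L(z(t))$ has a limit $L_\infty$.

Suppose that $z(t_j)\to\bar z$ with $t_j\to\infty$. The integrals of $|\dot z|^2$ and $r(z)^2$ over $[t_j,t_j+1]$ tend to zero. Hence there are times $t_j'$ with $z(t_j')\to\bar z$ and $r(z(t_j'))\to0$. Lower semicontinuity gives $r(\bar z)=0$. Finally, $L=\varepsilon f$ on $\mathcal E$, so $f(x(t))\to L_\infty/\varepsilon$.

For later use, let $t_1\to\infty$ along a sequence on which $r$ tends to zero. This gives, for all $t\ge t_*$,

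$$\frac14\int_t^\infty|\dot z|^2\le L(z(t))-L_\infty+\frac C{\rho^2}\big(r(z(t))^2+\ell(t)^2\big). \tag{21}$$

(ii) In this part, constants $K$ may depend on the trajectory and the parameters. We use the gradient inequality of Łojasiewicz (1984): if $\phi$ is analytic near a point $\bar z$ of an analytic submanifold, then $|\phi(z)-\phi(\bar z)|^\beta\le K|\operatorname{grad}\phi(z)|$ near $\bar z$ for some $\beta\in[\frac12,1)$.

Let $\bar z$ be a limit point, and let $z\in\mathcal Z$ be close to it. Let $\mathcal M$ be the manifold obtained by imposing, as equalities, the constraints of $\mathcal Z$ that are active at $z$. It contains $\bar z$ and is analytic there, because $\mathcal X$ is regular. With $I:=\{i\mid g_i(x)>0\}$, put

$$\phi:=\varepsilon f+\mu^Tg+\tfrac\rho2\textstyle\sum_{i\in I}g_i^2 .$$

Then $\phi(z)=L(z)$, $\nabla\phi(z)=\nabla L(z)$ and $\phi(\bar z)=L_\infty$. The tangent space of $\mathcal M$ at $z$ lies in $T_z\mathcal Z$, and it is the product of a primal and a dual subspace. Hence the gradient of $\phi|_{\mathcal M}$ at $z$ has norm at most $r(z)$.

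There are finitely many pairs $(\mathcal M,I)$, and the limit set is compact. For some $\beta\in[\frac12,1)$ and all large $t$ we therefore have

$$|L(z(t))-L_\infty|^\beta\le K\,r(z(t)).$$

Put $u:=(|\dot z|^2+\ell^2)^{1/2}$ and $U(t):=\int_t^\infty u^2$. By (20), (21) and $r\le\sqrt2u$, we have $U\le K(u^{1/\beta}+u^2)$. Since $u$ is bounded, $U^\beta\le Ku$. While $U>0$,

$$-\tfrac{d}{dt}U^{1-\beta}=(1-\beta)u^2U^{-\beta}\ge u/K .$$

Thus $\int_t^\infty|\dot z|\le KU(t)^{1-\beta}$, which proves (ii).

(iii) Now each $\phi$ is quadratic and each $\mathcal M$ is affine, so we may take $\beta=\frac12$. Then $\dot U\le-U/K$, and the remaining length decays exponentially. ∎

Theorem 2 covers every feasible $x(0)$ with $\mu(0)=0$. From an infeasible start, a local method can be trapped near a stationary point of the violation $P(x):=\frac12|g(x)^+|^2$. If there is no such point outside $\mathcal S$, the initial input is arbitrary.

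**Corollary 1.** *Suppose that $[-\nabla P(x)]^x_{\mathcal X}\ne0$ on $\mathcal X\setminus\mathcal S$. For every sufficiently large $\rho$ there is $c'>0$ such that the conclusions of Theorem 2 hold for all $x(0)\in\mathcal X$, provided that $\mu(0)=0$, $\varepsilon+\tau\le c'$ and $\tau\ell(0)\le c'$.*

*Proof.* On the compact set $\mathcal N:=\{x\in\mathcal X\mid\operatorname{dist}(x,\mathcal S)\ge R_0/2\}$, lower semicontinuity gives $|[-\nabla P]^x_{\mathcal X}|\ge\alpha>0$. While $x\in\mathcal N$ and $|\mu|\le1$, Lemma 1 yields

$$\dot P\le-\rho\alpha^2+C'(1+\ell),\qquad|\dot\mu|\le C'+\ell,$$

with $C'$ independent of $\rho$. By (10), the integral of $\ell$ over this phase, up to time 1, is at most $R_0/4$ if $c'$ is small. For large $\rho$, the input therefore leaves $\mathcal N$ within time $O(1/\rho)$, and until then $|\mu|\le R_0/2$. At that time $R(z)\le R_0$, and Theorem 2 applies with $\bar\rho=\rho$. ∎

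We now return to the closed loop.

**Theorem 3.** *Let Assumption 3 hold and fix $b>0$. There is $c>0$ with the following property. If $0<\rho\le\bar\rho$ and $\varepsilon+\tau\le c\rho$, then every solution of (4) with $R(z(0))\le R_0$ and $|w(0)-h(x(0))|\le b$ is complete. It satisfies $w-h(x)\to0$ and conclusions (i)–(iii) of Theorem 2. Corollary 1 holds for (4) as well.*

*If the solution starts at a feasible steady state with $\mu(0)=0$, then $|\psi(w,x)^+|\le C(\varepsilon+\tau)$ at all times.*

*Proof.* Consider the compact region where $\sqrt W\le ab+1$ and $|\mu|\le1$. There, the controller in (4) has the form (5) with $|d|\le K\sqrt W$, for some $K\ge1$ independent of $\varepsilon,\tau,\rho$. Assumption 3 gives

$$\dot W\le-2W/\tau+2a\sqrt W|\dot x| .$$

Let $\ell$ solve (6) with $M:=Ka$ and $\ell(0):=K\sqrt{W(0)}\le Kab$. By comparison, $K\sqrt W\le\ell$, so $d$ is a lag.

For small $c$, Proposition 1 shows that $|\mu|\le\frac34$ and $\sqrt W\le ab+C\tau<ab+1$. The same bounds hold during the initial phase in Corollary 1. The solution thus never leaves the region, and it is complete by Theorem 1. Theorem 2 and Corollary 1 now apply. The last claim follows from Proposition 1(i) with $R(z(0))=\ell(0)=0$. ∎

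*Remark 2 (Sampling and delays).* Suppose that at time $t$ the controller evaluates its unprojected vector field at the state of an earlier time $t'\ge\max\{0,t-\tau\}$. Then $|d(t)|\le\ell(t')+C\int_{t'}^t|\dot z|$. Equation (6) gives $\ell(t')+M\int_{t'}^t|\dot z|\le e\,\ell(t)$. Hence $d$ is again a lag, with a larger gain, and Theorem 3 remains valid. If $\mathcal X$ is a box, holding the vector field of (3) over intervals of length $\tau$ produces exactly the iteration $z^{j+1}=\operatorname{proj}_{\mathcal Z}(z^j+\tau F(z^j))$. This algorithm therefore converges under (1) too.

The flow cannot be linearized at an equilibrium where a component of $g$ is active. Inequality (21) nevertheless identifies the asymptotically stable equilibria.

**Theorem 4.** *Let Assumption 3 hold. There is $c>0$ such that, for $0<\rho\le\bar\rho$, $\tau\le c\rho$ and $\varepsilon\le c\rho^2$, an equilibrium $(h(x^\star),z^\star)$ of (4) is asymptotically stable if and only if $x^\star$ is both a local minimizer and an isolated KKT point of (2).*

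*Proof.* By Assumption 2, the KKT multipliers are unique, uniformly bounded, and continuous on the set of KKT points. Hence $|\mu^\star|\le C\varepsilon$. By Taylor's formula there is $\Lambda>0$, independent of the KKT point, such that

$$f(x)\ge f(x^\star)-\Lambda|x-x^\star|^2\qquad\text{for all }x\in\mathcal S. \tag{22}$$

For small $c$, Proposition 1 shows that solutions starting near the equilibrium satisfy (21) for $t\ge1$. If $\mu_i(0)g_i(x(0))=0$ for all $i$, they satisfy it for $t\ge0$.

*Sufficiency.* Choose $s>0$ such that $x^\star$ minimizes $f$ over the feasible points within distance $2s$. Add the term $4\Lambda\big((|x-x^\star|-s)^+\big)^2$ to the cost. This does not alter the dynamics near the equilibrium. The gradient of the term is bounded and Lipschitz on the convex hull of $\mathcal X$, uniformly in $s$ and $x^\star$, so one constant $c$ serves all the modified problems. By (22), $x^\star$ is now a global minimizer, and thus $L_\infty\ge L(z^\star)$.

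Take a sequence of initial states that tends to the equilibrium. By continuous dependence, $z\to z^\star$ and $d\to0$ uniformly on $[0,2]$. By (9) and $|\dot\mu_i|=2\dot\mu_i^+-\dot\mu_i$, we get $\int_0^2|\dot\mu|_1\to0$. Since $\dot\mu$ is bounded, (8) gives $\int_0^2|\dot z|^2\to0$. Hence $r$ and $\ell$ tend to zero at suitable times in $[1,2]$.

Applying (21) at these times shows that $\int_0^\infty|\dot z|^2\to0$. It follows that $\sup_t\ell\to0$ and $\int_0^\infty r^2\to0$. The semicontinuity argument of Theorem 2(i) then gives $\sup_t\operatorname{dist}(z(t),\mathcal E)\to0$. Since $z^\star$ is isolated in $\mathcal E$, the trajectories stay arbitrarily close to $z^\star$ and converge to it. The same holds for the plant state, because $|w-h(x)|\le\ell$.

*Necessity.* An asymptotically stable equilibrium is isolated, so $x^\star$ is an isolated KKT point. Suppose that there are feasible points $x'\to x^\star$ with $f(x')<f(x^\star)$. Let $x_0$ minimize $f+4\Lambda|\cdot-x'|^2$ over $\mathcal S$, with multiplier $\mu_0/\varepsilon$ for $g$. Put $\chi:=f(x^\star)-f(x_0)$. By minimality and (22),

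$$4\Lambda|x_0-x'|^2<\chi\le\Lambda|x_0-x^\star|^2 .$$

Hence $|x_0-x^\star|\le2|x'-x^\star|$, and $z_0:=(x_0,\mu_0)$ tends to $z^\star$ by Assumption 2. The optimality conditions at $x_0$ give

$$r(z_0)^2\le\big(8\varepsilon\Lambda|x_0-x'|\big)^2\le16\Lambda\varepsilon^2\chi .$$

For the solution that starts at $(h(x_0),z_0)$, inequality (21) at $t=0$ yields

$$L_\infty\le L(z^\star)-\varepsilon\chi\,(1-C\varepsilon/\rho^2)<L(z^\star).$$

This solution does not converge to the equilibrium, which is a contradiction. ∎

## 7. Illustrative Examples

### 7.1 The Tuning Rule Is Sharp

We add curvature and a first-order plant to the scalar example of Hauswirth et al. (2020). Let $\mathcal X=[-\frac12,\frac12]$, $\varphi=-x-\frac12x^2$ and $\psi=w$. The closed loop is

$$\tau\dot w=x-w,\qquad\dot x=[\varepsilon(1+x)-\mu-\rho w^+]^x_{\mathcal X},\qquad\dot\mu=[w]^\mu_{\mathbb R_{\ge0}} .$$

Assumptions 1–3 hold, and the only equilibrium is $(w,x,\mu)=(0,0,\varepsilon)$. We claim that *the solution starting at the origin does not converge if $\rho\le\varepsilon+\tau\le1$.*

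Consider

$$E:=\tfrac12x^2+\tfrac12(\mu-\varepsilon+\tau w)^2-\tfrac\tau2\big((\tau+2\varepsilon)w^2-\rho(w^+)^2\big).$$

While $\mu>0$ and $|x|<\frac12$, differentiation gives

$$\dot E=\varepsilon(x-w)^2+(\varepsilon+\tau)w^2-\rho(w^+)^2\ge0 .$$

If the solution converged, there would be a last time $t'$ at which $\mu=0$ or $|x|=\frac12$.

If $\mu(t')=0$, then $w(t')=0$. This is clear for $t'=0$. For $t'>0$, a positive value of $w(t')$ would force $\mu(t')>0$, and a negative one would keep $\mu$ at zero after $t'$. Thus $E(t')\ge\varepsilon^2/2$.

If $|x(t')|=\frac12$, then $|w|\le\frac12$ gives $E(t')\ge\frac18(1-\tau^2-2\varepsilon\tau)>0$.

In both cases $E$ stays above a positive constant after $t'$. But $E$ vanishes at the equilibrium, which proves the claim.

### 7.2 Linear Independence Cannot Be Dropped

The convex theory needs only Slater's condition, whose non-convex counterpart is the Mangasarian–Fromovitz condition. That condition is not enough here, even for polynomial data and without a lag.

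Let $x=(y,v,s)\in[-1,1]^2\times[-1,1]\times[0,2]$ and $\mathbf 1=(1,1)$, and take

$$f=s-v|y|^2-\tfrac15v^5,\qquad g=(vy-s\mathbf 1,\ -vy-s\mathbf 1).$$

A component of $g$ can be active only if $s\le1$, and increasing $s$ decreases all components. Hence the Mangasarian–Fromovitz condition holds at every feasible point.

Write $\mu=(\mu',\mu'')$ and $\xi:=\mu'-\mu''$. At $s=0$ and $v>0$,

$$\begin{aligned}
-\nabla_yL&=(2\varepsilon-\rho v)vy-v\xi,\\
-\nabla_vL&=\varepsilon(|y|^2+v^4)-\xi^Ty-\rho v|y|^2,\\
-\nabla_sL&=-\varepsilon+|\mu|_1+\rho v|y|_1 .
\end{aligned}$$

Fix any $\rho>0$. Set $v=2\varepsilon/\rho$, $s=0$, $\omega=\sqrt2\,v$, and

$$y=v^2(\cos\omega t,\sin\omega t),\quad\xi=\sqrt2\,v^2(\sin\omega t,-\cos\omega t),\quad\mu'=v^2\mathbf 1+\tfrac\xi2,\quad\mu''=v^2\mathbf 1-\tfrac\xi2 .$$

Then $\mu>0$, $\dot\mu=g$, $\dot y=-v\xi=-\nabla_yL$ and $\nabla_vL=0$. Moreover, $-\nabla_sL\le-\varepsilon+4v^2+2\rho v^3$, which is negative for small $\varepsilon$. The projection therefore holds $s$ at zero.

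Thus, *for every $\rho>0$ and all sufficiently small $\varepsilon$, the flow (3) has a periodic orbit consisting of infeasible points.* This orbit lies within $O(\varepsilon^2/\rho^2)$ of $\mathcal S\times\{0\}$, so it meets the requirement on the initial condition in Theorem 2.

## 8. Conclusion

Under LICQ, a unilateral augmentation that dominates the cost weight and the lag makes the projected saddle flow dissipate its own Lagrangian. The flow then converges to exact KKT points of non-convex problems, both on its own and as a sampled or continuous controller of a stable nonlinear plant.

We have not determined the best constant in (1), nor the weakest constraint qualification that suffices. Theorem 4 does not rule out that some trajectories converge to KKT points which are not minimizers. Finally, the controller uses the exact steady-state sensitivity $\nabla h$. A persistent error in it is not a lag, and its effect on non-convex problems remains open.

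## Appendix A. Proof of Lemma 2

For each index set $I$, the matrix $\nabla\zeta_I$ has full column rank on the compact set $\{x\in\mathcal X\mid\zeta_I(x)=0\}$. This bounds $\lambda$ in (i). For an active component, Taylor's formula gives

$$\nabla\zeta_j(x)^T(x'-x)\le\zeta_j(x')+C|x'-x|^2\le C|x'-x|^2,$$

which proves the rest of (i).

If (ii) failed for a sequence $\sigma\to0$, a subsequence of the corresponding points would converge to a feasible point with dependent active gradients. This contradicts Assumption 2.

Near each feasible point, the active components of $(g,\zeta)$ can be completed to bi-Lipschitz local coordinates, while the other components stay below a negative constant. Lowering each $g$-coordinate by a small multiple of $s$, with all other coordinates fixed, gives (iii) locally. Setting the positive $g$-coordinates to zero gives (iv) locally. Compactness of $\mathcal S$ makes the constants uniform. Outside a neighborhood of $\mathcal S$, statement (iv) holds because $|g^+|$ has a positive lower bound on that part of $\mathcal X$. ∎

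## Appendix B. Proof of Lemma 3

The constants in this proof do not depend on $\rho$. Put $\omega:=\varepsilon+|d|$. By Lemma 1, $|\dot x|+|\eta|\le C(|p|_1+\omega)$.

Take $R_0\le\sigma$, and apply Lemma 2(iii) at a feasible point nearest to $x(0)$. This gives $u\in\mathcal S$ with $g_i(u)\le-\sigma s$ for all $i$, such that $V:=\frac12|z-(u,0)|^2$ satisfies $V(0)\le2s^2$. While $V\le\frac92s^2$, equation (7), Taylor's formula and Lemma 2(i) give

$$\begin{aligned}
\dot V&\le(u-x)^T(\nabla g(x)p+\eta)+\mu^Tg(x)+Cs\omega\\
&\le p^Tg(u)-\rho|\gamma|^2+Cs^2(|p|_1+\omega)+Cs\omega\\
&\le-\tfrac\sigma2s|p|_1+C_1s\omega,
\end{aligned}$$

provided that $R_0$ is small. On any initial interval with $\int\omega\le s/C_1$, we conclude that $V\le3s^2$, and hence

$$R(z)\le3s,\qquad\int|p|_1\le6s/\sigma. \tag{23}$$

Taking $\delta\le1/(6C_1)$ proves the first claim.

Now let $t=k_0$, and put $\beta:=(1/k_0+\delta)s$. By (23), there is an interval $J=[j,j+1]\subseteq[0,k_0]$ with $\int_J|p|_1\le C\beta$. Then also $\int_J|\dot x|\le C\beta$. Since $\dot\mu\ge g+d_\mu$, for $t'\in J$ we have

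$$p_i(t')\ge\mu_i(t')\ge(t'-j)\,g_i(x(j))-C\beta .$$

Integrating over $J$ gives $g_i(x(j))\le C\beta$, so $|g^+|\le C\beta$ on $J$.

At some $t'\in J$ we also have $|\mu(t')|\le C\beta$. Lemma 2(iv) then gives $R(z(t'))\le C\beta$, which is at most $s/6$ if $k_0$ is large and $\delta$ is small. Apply (23) from time $t'$ with $s/6$ in place of $s$. This yields $R(z(k_0))\le s/2$. ∎

## Appendix C. Proof of Proposition 1

Take $c_0$ so small that $\tau\le\frac12$ and $M\tau\le\frac12$. As long as $|\mu|\le1$, estimate (10) bounds the integral of $\varepsilon+\ell$ over $[jk_0,(j+1)k_0]$ by $2^{1-j}\tau\ell(0)+C(\varepsilon+\tau)$. For a suitable $C_2$, this is at most $\delta s_j$, where

$$s_j:=\max\big\{2^{-j}R(z(0)),\ 2^{2-j}\tau\ell(0)/\delta,\ C_2(\varepsilon+\tau)\big\}.$$

We have $s_j/2\le s_{j+1}$, and $s_j\le R_0$ if $c_0$ is small. By induction, Lemma 3 gives $R(z(jk_0))\le s_j$, and $R\le3s_j$ on the $j$-th window. In particular $|\mu|\le\frac34$, so the condition $|\mu|\le1$ never fails. This proves (i).

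For (ii), let $t\ge1$ and $\mu_i(t)>0$. By (i), the quantities $|\mu|$, $|d|$ and $|\dot x|$ are at most $C\theta(t)$ on $[t-1,t]$. There are two cases.

- If $\mu_i$ vanishes somewhere on this interval, let $t'$ be its last zero. Then $\int_{t'}^t(g_i+d_{\mu,i})=\mu_i(t)>0$.
- Otherwise, $\int_{t-1}^t(g_i+d_{\mu,i})=\mu_i(t)-\mu_i(t-1)\ge-C\theta(t)$.

In both cases $g_i\ge-C\theta(t)$ at some point of the interval. The bound on $\dot x$ then gives the same estimate at time $t$, with a larger constant.

For $t<1$, argue on $[0,t]$. The second case now means that $\mu_i(0)>0$, and then $g_i(x(0))=0$ by hypothesis. Enlarging the constant in $\theta(t)$ completes the proof. ∎
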